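# Random Binning Features Beyond $1/R$: Faster Convergence and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Binning (RB) replaces a kernel machine by a linear model on the bins of $R$ random grids. Wu, Yen, Chen and Yan stated that its objective converges at the rate $O(1/(\kappa R))$, where $\kappa$ measures the number of occupied bins per grid. We show that in fixed dimension $d$ the same algorithm can converge at nearly the square of this rate in $R$.

Under L2 regularization with parameter $\lambda$, we prove a bound for every data set in terms of a multiscale collision probability. For data of bounded density it gives the rate
$$R^{-2}\log^{2d-2}R+\sqrt\lambda\,\log^{d-1}(1/\lambda)/R,$$
and we prove that both terms are sharp, logarithms included. Under L1 regularization we make no assumption on how the data are spread. We obtain the rate $\tilde O(1/(\kappa R^{2-2/q}))$ against references with $q$ finite moments, for every $\lambda$ and every $2\le q\le\infty$, and this exponent is optimal. We also show that the earlier bound is false as stated. Our theorems contain corrected versions of it.

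## 1. Introduction

Random features make kernel methods affordable on large data sets by reducing them to linear problems [11]. Each RB grid contributes one nonzero entry per sample to the feature matrix. Memory and the time of a pass over the data are therefore proportional to the number of grids $R$, and it is important to know how small $R$ can be.

One line of work studies the objective value. Rahimi and Recht [12] obtained the rate $O(1/\sqrt R)$ for bounded reference weights. Yen et al. [18] obtained $O(1/R)$ for smooth losses by viewing random features as coordinate descent. Wu, Yen, Chen and Yan [17] extended this view to blocks and stated the rate $O(1/(\kappa R))$ for RB. Later, Kapralov et al. [6] showed that $O(\lambda^{-1}\log N)$ grids give a constant-factor spectral approximation of the regularized kernel matrix of $N$ points, and that this many are needed on a worst-case data set. Here $\lambda$ is normalized for the averaged loss. None of these guarantees goes below order $1/R$.

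Another line obtains faster rates from bounds on leverage scores [2, 13]. It concerns L2 regularization and was developed for scalar features; an extension to random tree features appears in [8]. We know of no estimate of this kind for RB grids that improves on the worst case. For L1 regularization, the closest work concerns thinning and nonnegative reweighting of random samples [1, 3, 4, 9]. That work controls discrepancy or integration error rather than a regularized objective.

This leaves a question: how fast does RB converge when all bin weights are optimized jointly? We make three contributions.

First, for L2 regularization we replace $1/\kappa$ by a collision probability that is measured at finer scales as $R$ grows (Theorem 1). The bound holds for every data set and every function in the kernel space. For uniform data and small $\lambda$ it is $O(\log^{2d-2}R/(\kappa R^2))$. The main geometric step splits each bin into a smooth part and a thin rim.

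Second, for L1 regularization, which is the case treated in the proof of [17], we obtain the rate $\tilde O(1/(\kappa R^{2-2/q}))$ on every data set (Theorem 2). Bounded references thus enjoy the rate $\tilde O(1/R^2)$, whatever the value of $\lambda$.

Finally, we prove lower bounds (Theorem 3 and Proposition 1). They match the L2 rate up to a constant and the L1 rate up to logarithms, and they give counterexamples to the bound stated in [17].

Our constants and logarithmic powers grow with $d$, so the improvement concerns fixed dimension. Proposition 1 shows that a factor exponential in $d$ is needed even for the rate $1/(\kappa R)$.

## 2. Kernel Learning with Random Binning Features

Let $(x,y)$ follow a distribution whose $x$-marginal $\mu$ has bounded support in $\mathbb R^d$. The main example is the empirical distribution of $N$ training pairs. Write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, and let $\mathrm{Loss}(f)=\mathbb E\,L(f(x),y)$.

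**Assumption 1.** The loss $L(\cdot,y)$ is nonnegative and convex, its derivative is $\beta$-Lipschitz, and $\mathrm{Loss}(0)<\infty$.

### 2.1 Random Grids and the Objective

We measure lengths in units of the kernel bandwidth. A random grid $G$ has independent widths $\delta_1,\dots,\delta_d$ with density $p$, and independent offsets $u_j$ uniform on $[0,\delta_j]$. Its bins are the boxes $\prod_j[u_j+i_j\delta_j,\,u_j+(i_j+1)\delta_j)$, $i\in\mathbb Z^d$. Two points share a bin with probability
$$k(x,x')=\prod_{j=1}^d\mathbb E\,(1-|x_j-x'_j|/\delta)_+,\qquad \delta\sim p .$$

**Assumption 2.** $\mathbb E\,\delta^{-1}<\infty$ and $\mathbb E\,\delta^5<\infty$.

The Laplacian kernel $e^{-\|x-x'\|_1}$ is the case $p(\delta)=\delta e^{-\delta}$. Both assumptions are in force throughout. Positive constants $C$ depend only on $p$, while $C_d,c_d$ may also depend on $d$. Their values may change between occurrences.

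For a square-summable vector $a$ indexed by the bins of $G$, put $Z_Ga=\sum_b a_b\mathbf 1_b$. A *reference* $v$ measurably assigns such a vector $v(G)$ to each grid, with $\|v\|^2:=\mathbb E\|v(G)\|_2^2<\infty$. It defines the functions
$$g_G=Z_Gv(G),\qquad f_v=\mathbb E\,g_G .$$
The reproducing kernel Hilbert space $\mathcal H$ of $k$ consists of the functions $f_v$, and $\|f\|_{\mathcal H}=\min\{\|v\|:f_v=f\}$ [14, Theorem 4.21].

RB draws independent grids $G_1,\dots,G_R$ and fits $f_w=\frac1R\sum_r Z_{G_r}w_r$. With the regularizer $\mathcal R(a)=\frac\lambda2\|a\|_2^2$ or $\mathcal R(a)=\lambda\|a\|_1$, where $\lambda\ge0$, define
$$F_R(w)=\mathrm{Loss}(f_w)+\frac1R\sum_r\mathcal R(w_r),\qquad F(v)=\mathrm{Loss}(f_v)+\mathbb E\,\mathcal R(v(G)),$$
$$\mathrm{Gap}_R(v)=\mathbb E\,\inf_wF_R(w)-F(v).$$
The last expectation is over the grids only. The reference may depend on the data, and in particular it may be the exact kernel solution.

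Let $\nu_G=\max_{b\in G}\mu(b)$ and $\kappa=\mathbb E[1/\nu_G]$. In our notation, Theorem 1 of [17] asserts
$$\mathrm{Gap}_R(v)\le\frac{\beta\|v\|^2}{\kappa\,(R-R_0)}\quad\text{for }R>R_0=\Big\lceil\frac{2\kappa(F(0)-F(v))}{\beta\|v\|^2}\Big\rceil .\tag{1}$$
Their reference $w^*$ is $v$ times the square root of the density of $G$, so $\|w^*\|=\|v\|$.

A closed cube of side $s$ meets at most $\prod_j(2+s/\delta_j)$ bins, so its mass divided by $\nu_G$ is at most this product. Taking expectations gives
$$\mu(\text{cube of side }s)\le(2+s\,\mathbb E\delta^{-1})^d/\kappa .\tag{2}$$

Both upper bounds will come from constructing unbiased weights. These weights are used only in the analysis.

**Lemma 1.** *Let $w$ be random with $\mathbb E[w_r\mid G_r]=v(G_r)$ for all $r$. For the L2 regularizer,*
$$\mathrm{Gap}_R(v)\le\frac\beta2\,\mathbb E\|f_w-f_v\|_\mu^2+\frac\lambda{2R}\sum_r\mathbb E\|w_r-v(G_r)\|_2^2 .$$
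*For the L1 regularizer the first term alone is an upper bound, provided each entry of $w_r$ is a nonnegative multiple of the same entry of $v(G_r)$.*

*Proof.* We have $\mathbb Ef_w(x)=f_v(x)$ for every $x$. Hence the linear term in the quadratic upper bound for $L$ around $f_v(x)$ has mean zero. In the L2 case, $\mathbb E\|w_r\|_2^2=\|v\|^2+\mathbb E\|w_r-v(G_r)\|_2^2$. In the L1 case, $\|w_r\|_1=\sum_b\operatorname{sign}(v_b(G_r))\,w_{r,b}$ has mean $\mathbb E\|v(G)\|_1$. ∎

### 2.2 Norms of a Reference

The *hull* $Q(b)$ of a bin $b$ is the smallest half-open box with integer corners that contains it. Its volume satisfies $1\le|Q(b)|\le\prod_j(2+\delta_j)$. Let $v_Q$ retain the entries of $v$ on bins with hull $Q$. For $2\le q\le\infty$ put
$$\|v\|_{(q)}=\big(\mathbb E\|v(G)\|_2^q\big)^{1/q},\qquad [v]_q^2=\sum_Q|Q|^4\,\|v_Q\|_{(q)}^2,$$
with the essential supremum when $q=\infty$. In particular, $[v]_2^2=\mathbb E\sum_b|Q(b)|^4v_b^2$.

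Finally, let $\|f\|_{\rm mix}^2=\sum_{S\subseteq\{1,\dots,d\}}\int_{\mathbb R^d}(\partial_Sf)^2$, where $\partial_S=\prod_{j\in S}\partial_j$ is a weak derivative.

**Lemma 2.** *The space $\mathcal H$ consists of the continuous $f$ with $\|f\|_{\rm mix}<\infty$, and $C^{-d}\|f\|_{\rm mix}^2\le\|f\|_{\mathcal H}^2\le C^d\|f\|_{\rm mix}^2$. The minimum-norm reference $v$ of any $f\in\mathcal H$ satisfies $[v]_2^2\le C^d\|f\|_{\mathcal H}^2$.*

*Proof.* Let $\omega(\delta)$ be $1$ or $(2+\delta)^4$. The function $t\mapsto\mathbb E[\omega(\delta)(1-|t|/\delta)_+]$ has Fourier transform
$$\hat k_\omega(\xi)=\mathbb E\Big[\omega(\delta)\frac{4\sin^2(\xi\delta/2)}{\delta\xi^2}\Big]\le\min\Big\{\mathbb E[\omega\delta],\frac{4\,\mathbb E[\omega/\delta]}{\xi^2}\Big\}\le\frac C{1+\xi^2}.$$
The function $\hat k_1$ is continuous and positive. By the Riemann–Lebesgue lemma, $\xi^2\hat k_1(\xi)\to2\,\mathbb E\delta^{-1}$ as $|\xi|\to\infty$. Thus both transforms are comparable to $(1+\xi^2)^{-1}$. The first claim follows because $\mathcal H$ is the space of continuous $f\in L^2(\mathbb R^d)$ with
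$$\|f\|_{\mathcal H}^2=(2\pi)^{-d}\int|\hat f(\xi)|^2\Big/\prod_j\hat k_1(\xi_j)\,d\xi<\infty$$
[16, Theorem 10.12].

For $f=\sum_i\alpha_ik(x_i,\cdot)$, the minimum-norm reference is $v_b=\sum_{x_i\in b}\alpha_i$. It satisfies
$$\mathbb E\Big[\|v(G)\|_2^2\prod_j\omega(\delta_j)\Big]=(2\pi)^{-d}\int\Big|\sum_i\alpha_ie^{\mathrm i\xi\cdot x_i}\Big|^2\prod_j\hat k_\omega(\xi_j)\,d\xi .$$
Comparing the two choices of $\omega$ proves the second claim for such $f$. These functions are dense in $\mathcal H$ and $f\mapsto v$ is an isometry, so Fatou's lemma gives the general case. ∎

## 3. Faster Convergence under L2 Regularization

We first show that a bin is smooth outside a thin rim. We then let some grids correct the smooth part of the sampling error made by the others. Only the rims remain, and their mass takes the place of $1/\kappa$.

### 3.1 Multiscale Collision Probability

Put $\Lambda(\epsilon)=\sum_{i=0}^{d-1}\log^i(1/\epsilon)/i!$. For real $m\ge1$, let $\epsilon_m\in[1/m,1]$ be the unique solution of $\Lambda(\epsilon)=m\epsilon$. The hyperbolic crosses
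$$X_m=\Big\{x\in[-1,1]^d:\ \prod_j|x_j|\le\epsilon_m\Big\}$$
decrease with $m$, starting from $X_1=[-1,1]^d$. A product of $d$ independent uniform variables on $[0,1]$ is at most $\epsilon$ with probability $\epsilon\Lambda(\epsilon)$. Also $\Lambda(\epsilon_m)\le\log^{d-1}(em)$. Therefore
$$\operatorname{vol}X_m=2^dm\epsilon_m^2\le2^d\,\frac{\log^{2d-2}(em)}m .\tag{3}$$

**Definition 1.** The *collision probability at resolution $m$* is
$$\eta_m=\sup_{1\le s\le m}\ \frac sm\ \sup_{t\in\mathbb R^d}\mu(t+X_s).$$

Clearly $m\eta_m$ is nondecreasing. Since the crosses are nested, $\eta_m$ is nonincreasing. By (2), $0<\eta_m\le\eta_1\le C^d/\kappa$.

**Lemma 3.** *Let $b$ be a bin with hull $Q$, and let $m\ge1$. Then $\mathbf 1_b=s_b+h_b$, where $s_b$ is continuous with compact support in the interior of $b$, and*
$$\|s_b\|_{\rm mix}^2\le C^d|Q|\,m,\qquad\|h_b\|_\mu^2\le3^d|Q|\,\eta_m .$$

*Proof.* Write $b=\prod_jb_j$ and $\epsilon=\epsilon_m$. Define
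$$\Delta_j(x_j)=\min\{1,\operatorname{dist}(x_j,\mathbb R\setminus b_j)\},\qquad\Delta(x)=\prod_j\Delta_j(x_j),$$
and let $\Gamma=\{x\in b:\Delta(x)\le\epsilon\}$ be the rim.

For $x\in\Gamma$, let $t_j$ be the endpoint of $b_j$ nearest to $x_j$ if $\Delta_j(x_j)<1$, and let $t_j=\lfloor x_j\rfloor$ otherwise. Then $|x_j-t_j|\le\Delta_j(x_j)$, so $x\in t+X_m$. If $Q$ has sides $n_1,\dots,n_d$, there are at most $\prod_j(n_j+2)\le3^d|Q|$ possible points $t$. Hence
$$\mu(\Gamma)\le3^d|Q|\eta_m,\qquad\operatorname{vol}\Gamma\le6^d|Q|\,m\epsilon^2 .\tag{4}$$

Take a smooth monotone step rising from $0$ to $1$ on $[-1,0]$, and convolve it $d$ times with the uniform density on $[-1,0]$. The result $\chi$ vanishes on $(-\infty,-d-1]$ and equals $1$ on $[0,\infty)$. Each derivative turns one convolution into a difference, so $|\chi^{(i)}|\le2^i$ for $i\le d$.

Set $s_b=\chi(\log(\Delta/\epsilon))$, with value $0$ where $\Delta=0$. Then $0\le h_b\le\mathbf 1_\Gamma$, which gives the second bound. The function $s_b$ is a smooth function of the piecewise linear functions $\Delta_j$. For $S\ne\emptyset$ its weak derivative is
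$$\partial_Ss_b=\chi^{(|S|)}\big(\log(\Delta/\epsilon)\big)\prod_{j\in S}\frac{\Delta_j'}{\Delta_j}.$$
This vanishes unless $e^{-d-1}\epsilon\le\Delta\le\epsilon$. Since $|\Delta_j'|\le1$ and $\prod_{j\in S}\Delta_j\ge\Delta$, we get $|\partial_Ss_b|\le2^de^{d+1}\epsilon^{-1}\mathbf 1_\Gamma$. Now (4) and $\int s_b^2\le|Q|$ give the first bound. ∎

### 3.2 Random Grids as Control Variates

**Theorem 1.** *Use the L2 regularizer with any $\lambda\ge0$. For every reference $v$, every $R\ge2$ and every integer $1\le m\le R$,*
$$\mathrm{Gap}_R(v)\le C^d\,\|v\|^2\ \frac{\beta\eta_m+\lambda(m-1)}R .$$

The choice $m=1$ gives $C^d\beta\|v\|^2/(\kappa R)$, a corrected form of (1) without the offset $R_0$. The gain comes from larger $m$.

The doubling step in the proof follows the multilevel variance reduction of Wasilkowski and Woźniakowski [15] and Krieg [7]. Fitting a control variate on an independent part of the sample is the device used in [10].

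*Proof.* Replacing $v$ by the minimum-norm reference of $f_v$ does not decrease the gap or increase $\|v\|$. We therefore use minimum-norm references throughout.

*Step 1: correcting one grid.* Fix $\tau>0$. For $g\in L^2(\mu)$ define
$$\Phi_n(g)=\mathbb E\min_{c_1,\dots,c_n}\Big\{\Big\|g-\sum_{r\le n}Z_{G_r}c_r\Big\|_\mu^2+\tau\sum_{r\le n}\|c_r\|_2^2\Big\},\qquad\gamma_n=\sup_{\|f\|_{\mathcal H}\le1}\Phi_n(f).$$
The minimizer is linear in $g$. Thus $\Phi_n$ is a nonnegative quadratic form. It is nonincreasing in $n$ and bounded by $\|\cdot\|_\mu^2$.

Take any $f\in\mathcal H$ with its reference $v$. Lemma 3 splits $g_G$ into $s_G=\sum_bv_bs_b$ and $h_G=\sum_bv_bh_b$. The terms of each sum have disjoint supports, so their squared norms add, in $\|\cdot\|_{\rm mix}$ and $\|\cdot\|_\mu$ respectively. Lemma 2 then gives
$$\mathbb E\|s_G\|_{\mathcal H}^2\le C^dm\|f\|_{\mathcal H}^2,\qquad\mathbb E\|h_G\|_\mu^2\le C^d\eta_m\|f\|_{\mathcal H}^2 .$$
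We also have $\Phi_n(g_G)\le2\gamma_n\|s_G\|_{\mathcal H}^2+2\|h_G\|_\mu^2$ and $\mu(b)\le|Q(b)|\eta_1$. Hence there is $A=C^d\ge1$ such that, for all $n$ and all real $m\ge1$,
$$\mathbb E\,\Phi_n(g_G)\le A(m\gamma_n+\eta_m)\|f\|_{\mathcal H}^2,\qquad\mathbb E\|g_G\|_\mu^2\le A\eta_1\|f\|_{\mathcal H}^2 .\tag{5}$$
The second inequality and Lemma 1, with $w_r=v(G_r)$, prove the theorem for $m=1$. By Jensen's inequality, it also gives $\gamma_n\le A\eta_1$.

*Step 2: doubling.* Among $2n$ grids, give each of the last $n$ the coefficients $v(G_r)/n$. Their expected penalty is $\tau\|f\|_{\mathcal H}^2/n$. The residual $\frac1n\sum_{r>n}(f-g_{G_r})$ is an average of independent centered terms, and it is independent of the first $n$ grids. Fitting it with those grids has expected cost at most $\mathbb E\,\Phi_n(g_G)/n$. By (5),
$$\gamma_{2n}\le\frac{Am\gamma_n+A\eta_m+\tau}n\qquad\text{for all real }m\ge1.\tag{6}$$

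Put $\zeta_n=(\eta_n+\tau)/n$ and $B=256A^3$. Note that $n^2\zeta_n$ is nondecreasing. We claim that $\gamma_n\le B\zeta_n$ whenever $n$ is a power of two.

For $n\le16A$, this follows from $\gamma_n\le A\eta_1\le An^2\zeta_n$. If it holds for some $n\ge8A$, use (6) with $m=n/(8A)$. Then $\eta_m\le8A\eta_n$, and so
$$\gamma_{2n}\le(B/8+8A^2)\zeta_n\le(B/2+32A^2)\zeta_{2n}\le B\zeta_{2n}.$$
This proves the claim. By monotonicity, $\gamma_n\le4B\zeta_n$ for every $n\ge1$.

*Step 3: unbiased weights.* Now fix the integer $m\in[2,R]$ of the theorem, let $f=f_v$, and choose $\tau=R\eta_m/m$. Then $\zeta_R\le2\eta_m/m$. Split $\{1,\dots,R\}$ into sets $I_1,I_2$, each of size at least $R/3$. For either size $n$ we have $\gamma_n\le36B\zeta_R$, so (5) gives
$$\mathbb E\,\Phi_n(g_G)\le C^d\eta_m\|v\|^2 .\tag{7}$$

Let $e_i=\sum_{r\in I_i}(f-g_{G_r})$. Let $(c_r)_{r\in I_2}$ solve the minimization in Step 1 for the target $e_1$ and the grids in $I_2$. Define $(c_r)_{r\in I_1}$ from $e_2$ in the same way. Set $w_r=v(G_r)+c_r$.

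Each $c_r$ is linear in a centered target that is independent of the half containing $r$. Hence $\mathbb E[w_r\mid G_r]=v(G_r)$. Moreover, $R(f-f_w)$ is the sum of the two fitting residuals. Independence and (7) yield
$$\frac{R^2}2\,\mathbb E\|f-f_w\|_\mu^2+\tau\sum_r\mathbb E\|c_r\|_2^2\le\mathbb E\,\Phi_{|I_2|}(e_1)+\mathbb E\,\Phi_{|I_1|}(e_2)\le C^dR\,\eta_m\|v\|^2 .$$
Thus $\mathbb E\|f-f_w\|_\mu^2\le2C^d\eta_m\|v\|^2/R$ and $\sum_r\mathbb E\|c_r\|_2^2\le C^dm\|v\|^2$. Lemma 1 and $m\le2(m-1)$ finish the proof. ∎

### 3.3 Data with Bounded Density

For $0\le\lambda\le\beta\rho$ define
$$\Theta(R,\lambda)=\frac{\beta\rho\,\log^{2d-2}R}{R^2}+\frac{\sqrt{\beta\rho\lambda}\ \log^{d-1}(e\beta\rho/\lambda)}R,$$
where the second term is zero at $\lambda=0$.

**Corollary 1.** *Use the L2 regularizer with $0\le\lambda\le\beta\rho$, and let $R\ge2$.*

*(a) If $\mu$ has a density bounded by $\rho$, then $\mathrm{Gap}_R(v)\le C_d\,\Theta(R,\lambda)\|v\|^2$ for every $v$.*

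*(b) Let $\mu$ be the empirical measure of $N$ independent draws from a density bounded by $\rho$. With probability at least $1-1/N$, for all labels and all $v$,*
$$\mathrm{Gap}_R(v)\le C_d\Big(\Theta(R,\lambda)+\frac{\beta\log(NR)}{NR}\Big)\|v\|^2 .$$

*Proof.* (a) By (3), $\eta_m\le2^d\rho\log^{2d-2}(em)/m$. Apply Theorem 1 with
$$m=\min\Big\{R,\ \big\lceil\sqrt{\beta\rho/\lambda}\,\log^{d-1}(e\beta\rho/\lambda)\big\rceil\Big\},$$
taking $m=R$ when $\lambda=0$.

(b) Keep this $m$. For an integer $i\le m$ and $t\in\mathbb R^d$, choose $t'\in m^{-1}\mathbb Z^d$ with $\|t-t'\|_\infty\le1/m\le\epsilon_i$. If $x\in t+X_i$, then expanding the product shows that $\prod_j(|x_j-t_j|+\epsilon_i)\le2^d\epsilon_i$. Therefore $t+X_i\subseteq t'+2X_i$.

Let $\pi$ be the probability that one draw falls in $t'+2X_i$, and let $n$ count the draws that do. By (3), $\pi\le\pi_i:=4^d\rho\log^{2d-2}(em)/i$. Since $\mathbb Ee^n\le e^{2N\pi}$, Markov's inequality for $e^n-1$ gives
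$$\Pr(n\ge2N\pi_i+Y)\le4N\pi e^{-Y}\qquad(Y\ge1).$$
A point lies in at most $(5m)^d$ of these sets for each $i$. The probabilities $\pi$ therefore sum to at most $m(5m)^d$ over all $t'$ and $i$. With $Y=\log(4N^2m(5m)^d)$, all counts are below $2N\pi_i+Y$ with probability at least $1-1/N$.

On that event, rounding $s$ down to an integer in Definition 1 gives
$$\eta_m\le4^{d+1}\rho\,\frac{\log^{2d-2}(em)}m+\frac YN .$$
Apply Theorem 1. ∎

For uniform data on $[0,M]^d$ with $M\ge1$, we have $\rho=M^{-d}$ and $\kappa\asymp_d1/\rho$. This follows from (2) and from $\nu_G\le\rho\prod_j\delta_j$. The first term of $\Theta$ is then of order $\beta\log^{2d-2}R/(\kappa R^2)$. A gap of order $\lambda\|v\|^2$ is reached with $\tilde O(\sqrt{\beta/(\kappa\lambda)})$ grids, whereas (1) asks for order $\beta/(\kappa\lambda)$.

## 4. Faster Convergence under L1 Regularization

The corrections of Section 3 may change the signs of the weights and so increase the L1 penalty. We now multiply the reference weights by nonnegative factors of conditional mean one, which leaves the expected penalty unchanged.

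### 4.1 Unbiased Nonnegative Reweighting

We adapt two tools from Alweiss, Liu and Sawhney [1]: their self-balancing walk, and the standard decomposition into dyadic quantile boxes that they use with it. The adaptation is needed because Lemma 1 requires exact unbiasedness. For $R\ge2$ put
$$\ell=32\log(eR),\qquad J=\lceil2\log_2R\rceil+2,\qquad P=\ell\,(2J^2)^d\le(C\log R)^{2d+1}.$$

**Lemma 4.** *Let $z_r=z(G_r)\in\mathbb R^n$ with $\|z_r\|_2\le1$. There are random $a_r\in[0,2]$ such that $\mathbb E[a_r\mid G_r]=1$, $a_r=1$ whenever $z_r=0$, and $\operatorname{Cov}(\sum_{r\le R}a_rz_r)\preceq3\ell I$.*

*Proof.* Let $\bar z=\mathbb Ez_1$ and $S_0=0$. Define
$$Y_r=\langle S_{r-1},z_r\rangle/\ell,\qquad S_r=S_{r-1}+(1-Y_r)z_r-\bar z .$$
By induction $\mathbb ES_r=0$, and hence $\mathbb E[Y_r\mid G_r]=0$. We claim that
$$\mathbb Ee^{\langle\theta,S_r\rangle}\le e^{\ell\|\theta\|^2}\qquad\text{for }\|\theta\|\le1/2 .\tag{8}$$

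Condition on $G_r$, and put $t=\langle\theta,z_r\rangle$ and $\theta'=\theta-tz_r/\ell$. Then
$$\langle\theta,S_r\rangle=\langle\theta',S_{r-1}\rangle+t-\langle\theta,\bar z\rangle,\qquad\|\theta'\|^2\le\|\theta\|^2-t^2/\ell .$$
The induction hypothesis and the inequality $e^{t-t^2}\le1+t$ for $|t|\le1/2$ give
$$\mathbb Ee^{\langle\theta,S_r\rangle}\le e^{\ell\|\theta\|^2}(1+\langle\theta,\bar z\rangle)e^{-\langle\theta,\bar z\rangle}\le e^{\ell\|\theta\|^2}.$$
This proves (8). Expanding it at $\theta=0$ shows that $\operatorname{Cov}S_R\preceq2\ell I$.

Applying (8) to $S_{r-1}$ with $\theta=\pm z_r/4$ gives, for $s\ge0$,
$$\Pr(|Y_r|>1/2+s\mid G_r)\le2e^{-\ell/16-\ell s/4}.$$
Let $\tilde Y_r$ be $Y_r$ clipped to $[-1/2,1/2]$. Integrating the tail gives $\mathbb E(Y_r-\tilde Y_r)^2\le64\ell^{-2}e^{-\ell/16}\le R^{-2}$.

Set $a_r=1-\tilde Y_r+\mathbb E[\tilde Y_r\mid G_r]$. All claims except the covariance bound are immediate. The difference $a_r-(1-Y_r)$ is $Y_r-\tilde Y_r$ minus its conditional mean, so its second moment is at most $R^{-2}$. The standard deviation of $\sum_ra_rz_r$ in any unit direction is therefore at most $\sqrt{2\ell}+1\le\sqrt{3\ell}$. ∎

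**Lemma 5.** *Let $\mu'$ be a measure on $\mathbb R^d$ of finite mass $\nu>0$. There is a finite list of nonempty boxes $D_i$ with $\sum_i\mu'(D_i)=J^d\nu$ and the following property. Every box $b$ contains a disjoint union of at most $(2J)^d$ of them, and the rest of $b$ has mass at most $2d\nu/R^2$.*

*Proof.* On each axis, take the marginal quantiles of orders $i/R^2$, $0<i<R^2$. These points and the complementary open intervals partition the line into fewer than $2R^2\le2^{J-1}$ cells. Each open cell has marginal mass at most $\nu/R^2$.

For each $0\le l<J$, group the cells into consecutive runs of $2^l$, the last run possibly being shorter. Let the $D_i$ be all products of runs. They form $J^d$ partitions of $\mathbb R^d$, which gives the total mass.

The cells contained in an interval form a disjoint union of at most $2J$ runs. At most two further cells meet the interval, and they are open. Taking products proves the claim. ∎

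### 4.2 Convergence on Arbitrary Data

**Theorem 2.** *Use the L1 regularizer with any $\lambda\ge0$. For every reference $v$, every $R\ge2$ and every $2\le q\le\infty$,*
$$\mathrm{Gap}_R(v)\le\frac{7\beta}R\Big(\frac PR\Big)^{1-2/q}\min\Big\{\|v\|_{(q)}^2,\ \frac{C^d\,[v]_q^2}\kappa\Big\}.$$
*For the Laplacian kernel one may take $C=5$.*

*Proof. Step 1: one region.* Suppose that all bins used by $v$ lie in a set $Q$ of mass $\nu=\mu(Q)$. We construct weights $w_r=a_rv(G_r)$, with $a_r\in[0,2]$ and $\mathbb E[a_r\mid G_r]=1$, such that
$$\mathbb E\|f_w-f_v\|_\mu^2\le14V,\qquad V:=\frac{\nu\|v\|_{(q)}^2}R\Big(\frac PR\Big)^{1-2/q}.\tag{9}$$
We may assume $0<V<\infty$. Put $T=\|v\|_{(q)}(R/P)^{1/q}$, so that $V=\nu PT^2/R^2$.

Apply Lemma 5 to the restriction of $\mu$ to $Q$. Let $U$ map the $i$-th coordinate vector to $\mathbf 1_{D_i\cap Q}\in L^2(\mu)$. Then $\operatorname{tr}U^*U=J^d\nu$.

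If $\|v(G)\|_2>T$, set $z(G)=0$. Otherwise let the $i$-th entry of $z(G)$ be $v_b(G)/(T(2J)^{d/2})$ when $D_i$ is used for the bin $b$, and zero when $D_i$ is unused. Distinct bins use distinct boxes, so $\|z(G)\|_2\le1$. We obtain
$$g_G=T(2J)^{d/2}\,Uz(G)+h_G+g_G\mathbf 1\{\|v(G)\|_2>T\},\qquad\|h_G\|_\mu^2\le2d\nu T^2/R^2,$$
where $h_G$ collects the uncovered parts of the bins.

Take $a_r$ from Lemma 4. The three terms split $f_w-f_v$ into three centered parts, whose mean squared norms are bounded as follows.

- The first is at most $3\ell\,T^2(2J)^d\operatorname{tr}(U^*U)/R^2=3V$.
- The second is at most $8d\nu T^2/R^2\le V$, because $a_r\le2$.
- The third vanishes if $q=\infty$. Otherwise it is an ordinary centered average of independent terms, because $a_r=1$ when $\|v(G_r)\|_2>T$. Since $\|g_G\|_\mu^2\le\nu\|v(G)\|_2^2$, it is at most $\nu\|v\|_{(q)}^qT^{2-q}/R=V$.

As $(\sqrt3+2)^2<14$, this proves (9). Taking $Q=\mathbb R^d$ and applying Lemma 1 gives the first bound in the theorem.

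*Step 2: localization.* Apply Step 1 separately to each $v_Q$, and add the resulting weights. Every bin has exactly one hull, so the hypotheses of Lemma 1 still hold. The error is $\sum_Qe_Q$, where $e_Q$ is supported in $Q$.

A point lies in exactly $\prod_jn_j$ half-open integer boxes with sides $n_1,\dots,n_d$. Hence $\sum_{Q\ni x}|Q|^{-3}=(\pi^2/6)^d$. Cauchy–Schwarz and (9) give
$$\mathbb E\Big\|\sum_Qe_Q\Big\|_\mu^2\le\Big(\frac{\pi^2}6\Big)^d\,\frac{14}R\Big(\frac PR\Big)^{1-2/q}\sum_Q|Q|^3\mu(Q)\|v_Q\|_{(q)}^2 .$$
By (2), $\mu(Q)\le|Q|(2+\mathbb E\delta^{-1})^d/\kappa$. Lemma 1 now gives the second bound. For the Laplacian kernel, $\mathbb E\delta^{-1}=1$ and $\pi^2/2<5$. ∎

At $q=2$, Theorem 2 is a corrected form of (1). Every $q>2$ improves the exponent. Bounded references are the block analogue of the class studied in [12]. They include the minimum-norm reference of every kernel expansion $\sum_i\alpha_ik(x_i,\cdot)$, for which $\|v\|_{(\infty)}\le\|\alpha\|_1$. On any data set, the gap to such a reference is at most $7\beta P\|\alpha\|_1^2/R^2$.

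## 5. Lower Bounds

In this section the loss is $L(z,y)=\frac12(z-y)^2$, so $\beta=1$.

### 5.1 Effects of $R$ and $\lambda$

**Theorem 3.** *Let $\mu$ be uniform on $[0,M]^d$ for an integer $M\ge1$, and let $\rho=M^{-d}$. Use the L2 regularizer with $0\le\lambda\le c_d\rho$. For every $R\ge2$ there are labels $y\in L^2(\mu)$ and a reference $v$ such that*
$$\mathrm{Gap}_R(v)>c_d\,\Theta(R,\lambda)\,\|v\|^2 .$$

The key inequality (11) below is a one-sided, block analogue of the effective-ridge equation for Gaussian features in [5].

*Proof.* Suppose that $\theta>0$ satisfies $\mathrm{Gap}_R(v)\le\frac\theta2\|v\|^2$ for all $y$ and $v$. It suffices to show that $\theta\ge c_d\Theta(R,\lambda)$.

On $L^2(\mu)$ let $K_r=Z_{G_r}Z_{G_r}^*$, $K=\mathbb EK_1$ and $\hat K=\frac1R\sum_{r\le R}K_r$. Put
$$\gamma=\lambda+\theta,\qquad\mathcal N=\operatorname{tr}K(K+\gamma)^{-1},\qquad\bar\kappa=\mathbb E\operatorname{rank}K_1 .$$
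Counting the bins that meet the cube gives $\bar\kappa\le(2+M\,\mathbb E\delta^{-1})^d\le C^dM^d$.

*Step 1: a trace inequality.* Let $\lambda>0$. Minimizing $F(v)+\frac\theta2\|v\|^2$ over $v$ and inserting the optimal values of ridge regression, for every $y$, gives
$$\mathbb E\,\lambda(\hat K+\lambda)^{-1}\preceq\gamma(K+\gamma)^{-1}.\tag{10}$$
Draw one more grid, and put
$$\hat K_+=\hat K+K_{R+1}/R,\qquad W=Z_{G_{R+1}}^*(\hat K+\lambda)^{-1}Z_{G_{R+1}}/R .$$
Using (10), monotonicity, the exchangeability of the grids and the Woodbury identity, we get
$$\mathcal N\le\mathbb E\operatorname{tr}\hat K(\hat K+\lambda)^{-1}\le\mathbb E\operatorname{tr}\hat K_+(\hat K_++\lambda)^{-1}=(R+1)\,\mathbb E\operatorname{tr}W(I+W)^{-1}.$$

By (10), $\mathbb E\operatorname{tr}W\le\gamma\mathcal N/(\lambda R)$. Also $\mathbb E\operatorname{rank}W\le\bar\kappa$. Apply the inequality $x/(1+x)\le s^2x+(1-s)^2$ to the nonzero eigenvalues of $W$, take expectations, and minimize over $s\in\mathbb R$. This gives
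$$\frac{R+1}{\mathcal N}\ge\frac{\lambda R}{\gamma\mathcal N}+\frac1{\bar\kappa},\qquad\text{that is,}\qquad R\theta\ge\gamma\Big(\frac{\mathcal N}{\bar\kappa}-1\Big).\tag{11}$$
If $\lambda=0$, the left side of (10) is replaced by the expected projection onto $\ker\hat K$. Subtracting from the identity and taking traces gives $\mathcal N\le R\bar\kappa$, so the last inequality in (11) still holds.

*Step 2: counting eigenvalues.* For positive integers $n_1,\dots,n_d$, let $\psi_n(x)=\prod_j\sqrt2\sin(\pi n_jx_j/M)$ on the cube and $\psi_n=0$ outside. These functions are orthonormal in $L^2(\mu)$ and orthogonal for $\|\cdot\|_{\rm mix}$. With $i_j=\lceil n_j/M\rceil$,
$$\|\psi_n\|_{\rm mix}^2=M^d\prod_j(1+\pi^2n_j^2/M^2)\le11^dM^d\prod_ji_j^2 .$$
By Lemma 2 and the min–max principle, the number of eigenvalues of $K$ that are at least $\gamma$ is at least
$$M^d\cdot\#\Big\{i\in\mathbb Z_{\ge1}^d:\ \prod_ji_j\le c_d\sqrt{\rho/\gamma}\Big\}.$$
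Each such eigenvalue contributes at least $1/2$ to $\mathcal N$. We use the standard count $\#\{i:\prod_ji_j\le t\}\ge c_dt\log^{d-1}(et)$ for $t\ge1$. It follows from (11) that, for a sufficiently small $c_0=c_0(p,d)>0$,
$$R\theta\ge c_d\,\varphi(\gamma)\quad\text{if }\gamma\le2c_0\rho,\qquad\text{where }\varphi(\gamma)=\sqrt{\rho\gamma}\,\log^{d-1}(e\rho/\gamma).$$
Decrease $c_0$ so that $\varphi$ is increasing on $[0,2c_0\rho]$, and assume $\lambda\le c_0\rho$.

*Step 3: conclusion.* If $\theta>c_0\rho$ we are done, because $\Theta\le C_d\rho$. Otherwise we have both $R\theta\ge c_d\varphi(\lambda)$ and $R\theta\ge c_d\varphi(\theta)$. The former gives the second term of $\Theta$.

With $t=\sqrt{\rho/\theta}$, the latter implies $t\log^{d-1}(et)\le C_dR$. Treating $t\le\sqrt R$ and $t>\sqrt R$ separately, we get $t\le C_dR/\log^{d-1}R$. This gives the first term of $\Theta$. ∎

Corollary 1(a) and Theorem 3 determine the worst-case gap on uniform data up to a constant factor. The proof of Theorem 3 uses only that the blocks are i.i.d., have mean $K$, and have expected rank $O_d(M^d)$. No other feature map with these properties has a better rate than RB.

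The proof also needs only finitely many $\psi_n$, and these remain orthonormal on the midpoints of a sufficiently fine regular mesh. The lower bound therefore holds on finite training sets as well.

### 5.2 Effects of the Reference and the Dimension

**Proposition 1.** *Consider the Laplacian kernel, and let $R,N\ge2$.*

*(a) There are $N$ labeled points with $\kappa\ge N/3$ and a nonzero reference such that, at $\lambda=0$ and for all $2\le q\le\infty$,*
$$\mathrm{Gap}_R(v)\ge C^{-d}\,\frac{[v]_q^2}{\kappa R^{2-2/q}} .$$

*(b) For $d=1$ there is an L1-regularized problem on $N$ points, with a nonzero reference, such that $\mathrm{Gap}_R(v)\ge\|v\|^2/(8R)$. For fixed $N$, these instances have $\kappa\to N$ as $R\to\infty$.*

*(c) There is a problem on $2^d$ points, with $\lambda=0$ and a nonzero reference, such that*
$$\mathrm{Gap}_R(v)\ge\frac{(9/8)^{d-1}}{8e}\cdot\frac{\|v\|^2}{\kappa R}.$$

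*In (b) and (c), the offset in (1) is $R_0=1$ for all large $R$.*

*Proof.* (a) Give the points $0$ and $(1/R,0,\dots,0)$ the labels $1$ and $-1$. Add $N-2$ points with label $0$. Place them so far from the pair and from each other that $\kappa\ge N/3$, and that bins with sides at most $2$ isolate each of them.

The event that all widths lie in $[1,2]$ and the grid separates the pair has probability $\alpha\ge C^{-d}/R$. On this event put weights $\pm1/\alpha$ on the two bins of the pair, and let all other weights be zero. Then $f_v$ fits the labels exactly. At most $C^d$ hulls occur, each of volume at most $4^d$, so
$$[v]_q^2\le C^d\alpha^{2/q-2}\le C^dR^{2-2/q}.$$
With probability $e^{-1}$ no grid separates the pair, and the loss is then at least $1/N\ge1/(3\kappa)$.

(b) Place $N$ equally spaced points from $0$ to $\log R$, all with label $1$, and take $\lambda=1-1/N$. The spacing tends to infinity with $R$, so $\kappa\to N$.

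With probability $1/R$, a grid has a bin containing all the points. Let $v$ equal $R/N$ on this bin and zero elsewhere. Then
$$f_v=1/N\text{ on the data},\qquad\|v\|^2=R/N^2,\qquad F(v)=\tfrac12-\tfrac1{2N^2}.$$
In particular $R_0=\lceil\kappa/R\rceil$, which equals $1$ for $R\ge N$.

For any $w$, let $t$ be the mean of $f_w$ over the data. Then $F_R(w)\ge\frac12(1-t)^2+\lambda|t|\ge F(v)$. If no sampled bin contains all the points, every bin has mass at most $\lambda$. The penalty is then at least $|t|$, so $F_R(w)\ge\frac12$. This event has probability $(1-1/R)^R\ge1/4$. Hence $\mathrm{Gap}_R(v)\ge1/(8N^2)=\|v\|^2/(8R)$.

(c) Take the points $\{0,1/R\}\times\{0,\log2\}^{d-1}$, labeled $\pm1$ according to the first coordinate. A grid separates the two values of the first coordinate with probability $\alpha=1-e^{-1/R}\ge1/(2R)$. It separates those of each other coordinate with probability $1/2$, independently. Thus $\kappa=(1+\alpha)(3/2)^{d-1}$.

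The label vector is a unit eigenvector of the kernel operator on $L^2(\mu)$, with eigenvalue $\frac\alpha2(3/4)^{d-1}$. Its minimum-norm interpolating reference therefore satisfies
$$\|v\|^2=\frac2\alpha\,(4/3)^{d-1}\le4R\,(4/3)^{d-1},$$
and $R_0=\lceil\kappa/\|v\|^2\rceil=1$ for large $R$. With probability $e^{-1}$ no grid separates the first coordinate, and the loss is then at least $1/2$. So $\mathrm{Gap}_R(v)\ge1/(2e)$, which gives the claim. ∎

Part (a) shows that the exponent in Theorem 2 is optimal for every $q$. At $q=2$ it also shows that no bound proportional to $\|v\|^2/\kappa$ can decay faster than $1/R$ on all data. Some further information, such as $\eta_m$ or a higher moment of $v$, is necessary.

Parts (b) and (c) contradict (1) for large $N$ and large $d$, respectively, once $R$ is large. The argument in [17] relies on a nonnegative correlation between $1/\nu_G$ and the size of the block gradient, which is not proved there. By (b), the L1 bound needs a stronger norm than $\|v\|$, such as $[v]_2$. By (c), the L2 bound needs a factor exponential in $d$.

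## 6. Conclusions

Optimizing all bin weights jointly removes most of the sampling error of Random Binning. Under L2 regularization, the remaining error is controlled by the data mass on thin rims of the bins. This gives a bound for every data set, and the exact worst-case rate in $R$, $\lambda$ and $\kappa$ for uniform data with $\lambda\le c_d/\kappa$. Under L1 regularization, the exponent is $2-2/q$ against references with $q$ moments, on arbitrary data. The optimal logarithmic factor in the L1 bound and the optimal dependence on the dimension remain open.
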